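# A short proof and a correction of the Fasano–Roma theorem on Krylov-based preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Fasano and Roma on preconditioners built from $h$ steps of a Krylov subspace method, which depend on two scalars $a,\delta$ and a matrix $D$. Its main assertion is that the preconditioned matrix has at least $h-3$ singular values equal to $1/\delta^2$, and at least $h-2$ if $a=0$. For $D=I_n$ we obtain $h-2$ for every admissible $a$, by applying two Lanczos-type relations twice each. For arbitrary nonsingular $D$ the assertion is false, as a $6\times6$ example shows. In that generality the same short argument gives the bounds $h-3-2r$ and $h-2-2r$, where $r$ is the rank of an off-diagonal block of $D$, and both are attained. The other items of the theorem are proved as stated.

## 1 Introduction

We consider preconditioners for a large symmetric, possibly indefinite, matrix $A$ that is accessible only through matrix–vector products. This is the usual situation in truncated Newton methods, where information gathered while solving one linear system can be reused for the next.

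Fasano and Roma [2] build such preconditioners from $h$ steps of a Krylov subspace method. Their main result, Theorem 2.1 of [2], has five items. Four follow quickly from a block factorization. The remaining one, item d), counts the singular values of the preconditioned matrix that equal $1/\delta^2$. The argument given for it inverts a bordered matrix explicitly, expands a block of a triple product, distinguishes several cases and appeals to Cauchy interlacing.

Our approach is to work with the inverse of the preconditioner. After scaling, this inverse is a matrix $B$ satisfying a relation like the Lanczos relation for $A$, with the projected matrix $T$ replaced by its absolute value $|T|$. The multiplicity we want is the nullity of $A^2-B^2$. Since $T^2=|T|^2$, the main terms cancel, and it remains only to count dimensions.

Item d) cannot be proved in the generality claimed in [2], because it fails for some nonsingular $D$ (Example 2.1). We prove it as stated whenever $D$ maps the orthogonal complement of the Krylov subspace into itself, and we improve it for $D=I_n$. For every other admissible $D$, the same proof gives a corrected bound, which is sharp.

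The class is studied further in [3], and related classes appear in [1, 4, 5, 6]. We had access only to the abstracts of these works, so our comparison of proofs is with [2]. We recall that later versions state the count for $D=I_n$, and we claim no priority for that restriction. Our treatment of items a)–c) and e) is that of [2] in condensed form. Counting clustered eigenvalues by exhibiting a subspace on which the preconditioner is exact is familiar from limited memory preconditioners [7, 8]; here we apply that idea to the squares of the matrices. For the use of matrix absolute values in preconditioning, see also [9].

Section 2 contains the definitions, the theorem and its proof, followed by the counterexample and the sharpness result. Section 3 gives conclusions.

Throughout, $\Lambda[C]$ is the spectrum of $C$, and $C\succ0$ means that $C$ is symmetric positive definite. The identity of order $k$ is $I_k$, the columns of $I_n$ are $e_1,\dots,e_n$, and $e$ is the last column of $I_h$. Eigenvalues and singular values are counted with multiplicity.

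## 2 The class of preconditioners

Consider the system $Ax=b$, with $A\in\mathbb R^{n\times n}$ symmetric. We need only the following information about the first $h$ steps of the Krylov method, where $1\le h\le n$.

**Assumption 2.1** *The matrix $R\in\mathbb R^{n\times h}$ has orthonormal columns, and $T\in\mathbb R^{h\times h}$ is nonsingular. If $h\le n-1$, there are $\rho\in\mathbb R$ and a unit vector $u$ with $R^Tu=0$ such that*

$$AR=RT+\rho\,ue^T. \tag{2.1}$$

*If $h=n$, then $AR=RT$.*

**Remark 2.1** In [2] these objects are denoted by $R_h,T_h,\rho_{h+1},u_{h+1}$. Further conditions, such as irreducibility of $T$, are imposed there, but our proof does not use them.

The matrix $T=R^TAR$ is symmetric. Write $T=V\operatorname{diag}(\mu_i)V^T$ with $V$ orthogonal, and set $|T|=V\operatorname{diag}(|\mu_i|)V^T$. Then $|T|\succ0$ and $|T|^2=T^2$.

Let $a\in\mathbb R$, $\delta\neq0$ and $D\in\mathbb R^{n\times n}$, and put

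$$K=\begin{pmatrix}\delta^2|T|&ae\\ ae^T&1\end{pmatrix},\qquad a_*=|\delta|\,\big(e^T|T|^{-1}e\big)^{-1/2}.$$

For $h\le n-1$, the auxiliary matrix $M_h$ and the preconditioner $M=M_h^\sharp(a,\delta,D)$ of [2] are

$$M_h=I_n-RR^T+R|T|R^T+a\,(ue^TR^T+Reu^T), \tag{2.2}$$

$$M=D\,(I_n-RR^T-uu^T)\,D^T+[R\mid Du]\,K^{-1}[R\mid Du]^T. \tag{2.3}$$

For $h=n$ they are $M_n=R|T|R^T$ and $M=R|T|^{-1}R^T$.

When $h\le n-1$, choose $U\in\mathbb R^{n\times(n-h)}$ with first column $u$ such that $[R\mid U]$ is orthogonal, and define

$$N=[R\mid DU],\qquad E=U^TD^TR,\qquad r=\operatorname{rank}E.$$

Thus $r=0$ exactly when $D$ maps $\operatorname{range}(R)^\perp$ into itself.

**Theorem 2.1** *Let Assumption 2.1 hold and let $\delta\ne0$. If $h\le n-1$, suppose that $N$ is nonsingular and that $|a|\neq a_*$; the latter is exactly the condition for (2.3) to be defined. Then:*

*a) $M$ is symmetric and nonsingular.*

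*b) $M=M_h^{-1}$ if $D=I_n$ and $\delta=1$, or if $h=n$.*

*c) $M\succ0$ if $|a|<a_*$. If $D=I_n$ and $h\le n-1$, then $\Lambda[M]=\Lambda[K^{-1}]\cup\Lambda[I_{n-h-1}]$.*

*d) If $h\le n-1$, the number $m$ of singular values of $MA$ equal to $1/\delta^2$ satisfies*

- *$m\ge h-3-2r$ in all cases;*
- *$m\ge h-2-2r$ if $a=0$;*
- *$m\ge h-2$ if $D=I_n$.*

*e) If $h=n$, then $\Lambda[M_n]=\Lambda[|T|]$ and $\Lambda[MA]=\Lambda[AM]\subseteq\{-1,+1\}$.*

**Proof:** If $h=n$, then $R$ is orthogonal and $A=RTR^T$. Hence $M_n$ is similar to $|T|$, and $M=M_n^{-1}\succ0$. Also $MA=AM=R|T|^{-1}TR^T$ has the eigenvalues $\mu_i/|\mu_i|=\pm1$. This proves every assertion for $h=n$.

Now let $h\le n-1$. The Schur complement of $\delta^2|T|\succ0$ in $K$ is $1-a^2/a_*^2$. So $K$ is nonsingular if and only if $|a|\ne a_*$, and $K\succ0$ if and only if $|a|<a_*$. Definition (2.3) reads

$$M=N\operatorname{diag}(K^{-1},I_{n-h-1})\,N^T, \tag{2.4}$$

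which gives a) and the first part of c). If $D=I_n$, then $N$ is orthogonal, which gives the rest of c). If also $\delta=1$, then (2.2) reads $M_h=N\operatorname{diag}(K,I_{n-h-1})N^T$, which gives b).

For d), set $B=(\delta^2M)^{-1}$. Since $(MA)(MA)^T-\delta^{-4}I_n=M(A^2-B^2)M$, we have

$$m=\dim\ker(A^2-B^2). \tag{2.5}$$

Put $\alpha=a/\delta^2$ and $q=N^{-T}e_{h+1}$. As $R$ consists of the first $h$ columns of $N$, relation (2.4) and the definition of $E$ give

$$N^TBR=\begin{pmatrix}|T|\\0\end{pmatrix}+\alpha\,e_{h+1}e^T,\qquad N^TR=\begin{pmatrix}I_h\\E\end{pmatrix}.$$

Therefore $B$ satisfies the following counterpart of (2.1):

$$BRz=R|T|z+\alpha\,(e^Tz)\,q\qquad\text{whenever } E|T|z=0. \tag{2.6}$$

The subspace

$$\mathcal W=\{w\in\mathbb R^h:\ e^Tw=0,\ \ E|T|w=0,\ \ ET^2w=0\}$$

has dimension at least $h-1-2r$. For $w\in\mathcal W$, two applications each of (2.1) and (2.6) yield

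$$\begin{aligned}
A^2Rw&=ARTw=RT^2w+\rho\,(e^TTw)\,u,\\
B^2Rw&=BR|T|w=RT^2w+\alpha\,(e^T|T|w)\,q.
\end{aligned}$$

Hence $A^2-B^2$ maps $R\mathcal W$ into $\operatorname{span}\{u,\alpha q\}$. Since $R$ is injective, (2.5) gives

$$m\ \ge\ h-1-2r-\dim\operatorname{span}\{u,\alpha q\}.$$

The last dimension is at most $2$, and it equals $1$ if $a=0$. If $D=I_n$, then $r=0$ and $q=Ne_{h+1}=u$, so it again equals $1$. This proves d). $\square$

**Corollary 2.2** *Under the hypotheses of Theorem 2.1, suppose that $D$ maps $\operatorname{range}(R)^\perp$ into itself, as $D=I_n$ does. Then all five items of [2, Theorem 2.1] hold as stated there. In particular, for $h\le n-1$ we have $m\ge h-3$, and $m\ge h-2$ if $a=0$.*

**Proof:** Apply Theorem 2.1, with $r=0$ when $h\le n-1$. $\square$

The choice $a=0$, $\delta=1$, $D=I_n$ also recovers [2, Corollary 2.2].

The rest of this section is not needed for the proof above. It shows that the term $2r$, which is absent from [2], can be neither removed nor reduced.

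**Example 2.1** Let $n=6$ and $h=4$, and let $A$ be tridiagonal with diagonal entries $2$ and off-diagonal entries $1$. The Lanczos process started at $b=e_1$ gives $R=[e_1\mid\dots\mid e_4]$, $u=e_5$ and $\rho=1$. The matrix $T$ is the leading $4\times4$ block of $A$. It is irreducible and positive definite, with distinct eigenvalues. Take

$$a=0,\qquad\delta=1,\qquad D=I_6-e_1e_6^T.$$

With $U=[e_5\mid e_6]$ we have $N=D$, which is nonsingular. All the hypotheses of [2, Theorem 2.1] hold, and the two statements of its item d) assert $m\ge1$ and $m\ge2$.

However, from $B=D^{-T}\operatorname{diag}(T,I_2)D^{-1}$ we compute

$$B=\begin{pmatrix}2&1&0&0&0&2\\1&2&1&0&0&1\\0&1&2&1&0&0\\0&0&1&2&0&0\\0&0&0&0&1&0\\2&1&0&0&0&3\end{pmatrix},\qquad
B^2-A^2=\begin{pmatrix}4&2&0&0&0&11\\2&1&0&0&0&7\\0&0&0&0&-1&1\\0&0&0&-1&-4&-1\\0&0&-1&-4&-5&-4\\11&7&1&-1&-4&9\end{pmatrix}.$$

Suppose $(B^2-A^2)v=0$. Rows 1 and 2 give $v_6=0$. Rows 3, 4 and 5 then give $v_5=v_4=v_3=0$ in turn, and rows 2 and 6 give $v_1=v_2=0$. By (2.5), $m=0$, so both statements fail.

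**Remark 2.2** Requiring $D$ to be diagonal and positive does not repair the statement. In Example 2.1, the matrix $D'=I_6+e_1e_1^T-e_1e_6^T-e_6e_1^T\succ0$ satisfies $D'U=DU$, so it defines the same $M$. Let $O$ be orthogonal with $O^TD'O$ diagonal. The data $O^TAO$, $O^Tb$, $O^TD'O$ then give the preconditioned matrix $O^TMAO$, for which again $m=0$.

**Remark 2.3** The argument in [2] writes $MA^2M=NGN^T$ and finds the multiple eigenvalue $\delta^{-4}$ in the leading $h\times h$ block of $G$. Two things prevent this from implying d). First, congruence by $N$ need not preserve eigenvalues when $N$ is not orthogonal. Second, interlacing allows a multiplicity to drop by as much as $n-h$ on passing from that block to $G$.

**Proposition 2.3** *Let $r\ge0$ be an integer, let $k\in\{1,2\}$, and let $h\ge 2r+k+1$. There are data generated by the Lanczos process and satisfying the hypotheses of Theorem 2.1, with $D$ nonsingular, $\operatorname{rank}E=r$ and $M\succ0$, such that*

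$$m=h-1-k-2r.$$

*For $k=1$ one can take $a=0$, and also $D=I_n$ if $r=0$. Thus each of the three bounds in d) is attained.*

**Proof:** Let $T$ be the tridiagonal matrix, with positive off-diagonal entries, produced by $h$ Lanczos steps on $\operatorname{diag}(-1,2,3,\dots,h)$ from the vector of all ones. Since $T$ is irreducible, no eigenvector of $T$ is orthogonal to $e$. The eigenvalues $1,\dots,h$ of $|T|$ are distinct, and no polynomial $p$ of degree at most $h-2$ has $p(1)=-1$ and $p(j)=j$ for $2\le j\le h$. It follows that

$$e,\ |T|e,\ \dots,\ |T|^{h-2}e,\ Te\quad\text{are linearly independent.} \tag{2.7}$$

Let $Z$ have the $r$ columns $|T|^{k+2j}e$, $0\le j<r$. Set $n=h+k+r$, let $f$ be the first column of $I_{k+r}$, and let $\Pi$ be the permutation matrix of order $k+r$ that exchanges coordinates $1$ and $k$. Take $\delta=1$, with $a=0$ if $k=1$ and $0<a<\min\{1,a_*\}$ if $k=2$. For any symmetric $A_{22}$, define

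$$A=\begin{pmatrix}T&ef^T\\ fe^T&A_{22}\end{pmatrix},\qquad
D^{-1}=\begin{pmatrix}I_h&|T|^{-1}[\,0_{h\times k}\mid Z\,]\\0&\Pi\end{pmatrix}.$$

The Lanczos process started at $e_1$ returns $T$, $R=[e_1\mid\dots\mid e_h]$, $u=e_{h+1}$ and $\rho=1$. Taking $[R\mid U]=I_n$, we have $N=D$ and $\operatorname{rank}E=r$, and $M\succ0$ by c). If $k=1$ and $r=0$, then $D=I_n$. By (2.4), the first block row of $B$ is $[\,|T|\mid C^T\,]$, where

$$C^T=[\,0\mid Z\,]\ \text{ if }k=1,\qquad C^T=[\,0\mid ae\mid Z\,]\ \text{ if }k=2.$$

Let $v=(x,y)\in\mathbb R^h\times\mathbb R^{k+r}$ satisfy $A^2v=B^2v$, and let $s$ and $t$ be the lower blocks of $Av$ and $Bv$. After cancelling $T^2x$, the upper block of the equation is

$$y_1Te+s_1e=|T|C^Ty+C^Tt. \tag{2.8}$$

By (2.7) we may compare the coefficients of $Te$, of the columns of $|T|Z$ and, if $k=2$, of $|T|e$. This gives $y=0$.

Hence $s=(e^Tx)f$ and $t=Cx$, and (2.8) becomes $(1-a^2)(e^Tx)e=ZZ^Tx$. By (2.7), $e^Tx=0$ and $Z^Tx=0$, so $s=t=0$. The lower block of $A^2v=B^2v$ now reads $(e^TTx)f=C|T|x$. Both sides vanish, because the first row of $C$ is zero.

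Thus $x$ is orthogonal to the $k+2r+1$ independent vectors $e,|T|e,\dots,|T|^{k+2r-1}e$ and $Te$. By (2.5), $m\le h-1-k-2r$. Theorem 2.1 gives the reverse inequality. $\square$

## 3 Conclusions

The singular value cluster of the Fasano–Roma preconditioners comes from the identity $T^2=|T|^2$, once the system matrix is compared with the inverse of the preconditioner. For $D=I_n$ this gives at least $h-2$ singular values equal to $1/\delta^2$, for every admissible $a$. The counts of [2] remain valid when $D$ preserves the orthogonal complement of the Krylov subspace. For general $D$ they must be lowered by $2r$, and the cluster can disappear entirely, even when $D$ is diagonal and positive.

## References

[1] M. Al-Baali, A. Caliciotti, G. Fasano, M. Roma, *A class of approximate inverse preconditioners based on Krylov-subspace methods for large-scale nonconvex optimization*, SIAM J. Optim. 30 (2020).

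[2] G. Fasano, M. Roma, *A class of preconditioners for large indefinite linear systems, as by-product of Krylov subspace methods: Part I*, Working Paper 4/2011, Department of Management, Università Ca' Foscari Venezia, 2011.

[3] G. Fasano, M. Roma, *A class of preconditioners for large indefinite linear systems, as by-product of Krylov subspace methods: Part II*, Working Paper 5/2011, Department of Management, Università Ca' Foscari Venezia, 2011.

[4] G. Fasano, M. Roma, *Preconditioning large indefinite linear systems*, SQU Journal for Science 17 (2012).

[5] G. Fasano, M. Roma, *AINVk: a class of approximate inverse preconditioners based on Krylov-subspace methods, for large indefinite linear systems*, Optimization Online, 2012.

[6] G. Fasano, M. Roma, *A novel class of approximate inverse preconditioners for large positive definite linear systems in optimization*, Comput. Optim. Appl. 65 (2016).

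[7] S. Gratton, S. Mercier, N. Tardieu, X. Vasseur, *Limited memory preconditioners for symmetric indefinite problems with application to structural mechanics*, Numer. Linear Algebra Appl. 23 (2016).

[8] S. Gratton, A. Sartenaer, J. Tshimanga, *On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides*, SIAM J. Optim. 21 (2011).

[9] E. Vecharynski, A. V. Knyazev, *Absolute value preconditioning for symmetric indefinite linear systems*, SIAM J. Sci. Comput. 35 (2013), A696–A718.
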